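# Tight Bounds for Predefined Optimization Schedules Under Unknown Spectral Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated schedules for quadratic problems are tuned to a bound $G(\lambda)$ on the cumulative spectral measure, for example to the exponent of a power law. We determine the cost of not knowing this bound: the number of steps that one predefined schedule needs to match, for every $G$ at once, the worst-case loss of $n$ steps of Conjugate Gradients. If the last iterate is returned, the answer is $\frac2\pi n\log n+O(n)$, and Gradient Descent without momentum attains it. For power laws with an unknown exponent at most $Z\le n$, it is $\frac1\pi n\log Z+O(n)$. If the best iterate is returned, the answer depends on the algorithm. It is $\Theta(n\log n/\log\log n)$ for Gradient Descent and Heavy Ball, and $O(n)$ for general multi-step methods. It is also $O(n)$ for Gradient Descent when $G$ is concave in log-log coordinates. In particular, one explicit sequence of learning rates, independent of $\kappa$ and $\varepsilon$, reaches relative loss $\varepsilon$ on every quadratic with spectrum in $[1/\kappa,1]$ within $17\sqrt\kappa\,(\log\frac1\varepsilon+4)$ steps.

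**Keywords:** Gradient Descent, Heavy Ball, Conjugate Gradients, spectral conditions, predefined schedules, early stopping, tight bounds, acceleration

## 1 Introduction

First-order methods with predefined learning rates are simple to run, but their acceleration relies on prior knowledge of the problem. If the Hessian of a quadratic loss has spectrum in $[1/\kappa,1]$, the Chebyshev method reduces the loss by a factor $\varepsilon$ in
$$O\big(\sqrt\kappa\,\log(1/\varepsilon)\big)\tag{1}$$
steps, provided it is told $\kappa$. The adaptive method of Conjugate Gradients (CG) achieves (1) without being told anything.

Large problems are often better described by the distribution of the target over small eigenvalues than by a condition number. Velikanov and Yarotsky (2024) proposed to express this by a bound
$$\rho([0,\lambda])\le G(\lambda)\tag{2}$$
on the spectral measure $\rho$ of the target. They showed that the worst-case loss of a predefined method under (2) is an integral of its "flattened" residual polynomial. For $G(\lambda)=\lambda^\zeta$, they obtained the optimal rate $O(n^{-2\zeta})$ with Heavy Ball (HB) and Gradient Descent (GD) schedules based on Jacobi polynomials, continuing the work of Nemirovskiy and Polyak (1984), Brakhage (1987) and Hanke (1991). They also suggested deriving a separate schedule from each function $G$.

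Such a schedule requires knowing $G$, and a wrong guess is costly. The Jacobi HB schedule with parameter $a$ stalls at the rate $n^{-2a-1}$ if $\zeta>a+\frac12$. Taking $a$ large as a precaution multiplies the number of steps, at fixed $\zeta$, by a factor of order $\sqrt a$ (both facts follow from their Proposition 4.5). Moreover, a spectrum may follow different laws in different ranges.

This leads to the question of the present paper. *How many steps does a schedule chosen without knowledge of $G$ need to do as well, for every $G$, as $n$ steps of the best method that knows $G$?*

**Our contribution.** We answer this question both for the last iterate and for the best iterate.

1. For the last iterate, we find the number of steps with its exact leading constant, both for general $G$ and for power laws. GD is as good here as any multi-step method.
2. We characterize the guarantees available to a schedule that knows neither $G$, nor the horizon, nor the required accuracy. The criterion is the convergence of one integral.
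3. We show that returning the best iterate reduces the overhead of GD to a constant factor for all $G$ concave in log-log coordinates. This gives (1) with no adaptive learning rates, no momentum and no knowledge of $\kappa$.
4. For general $G$, returning the best iterate saves GD and HB a factor of exactly the order $\log\log n$, while general multi-step methods save the whole logarithm. These two classes have the same last-iterate complexity but different best-iterate complexities.

**Paper organization.** Section 2 fixes the setting, and Section 3 summarizes the results. Section 4 gives the precise statements and the ideas behind them. The appendix contains a literature review and all proofs.

## 2 The setting

### 2.1 Problem definition and spectral assumptions

Let $L(\mathbf w)=\frac12\|J\mathbf w-\mathbf f_*\|^2$, where $J$ is an operator between Hilbert spaces with $\|J\|\le1$. Let $\rho$ be the spectral measure of $JJ^\dagger$ associated with $\mathbf f_*$. Every finite measure on $[0,1]$ arises in this way. All our algorithms start at $\mathbf w_0=0$ and satisfy
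$$2L(\mathbf w_t)=\mathcal L(p_t,\rho):=\int p_t^2\,d\rho,$$
where $p_t$ is a *residual polynomial*: $p_t(0)=1$ and $\deg p_t\le t$.

**Shapes.** A *shape* is the distribution function $G$ of a probability measure on $(0,1]$. We write $\mathrm P(G)$ for the set of measures on $[0,1]$ satisfying (2). A *gap* is a shape $\mathbf 1_{[\mu,1]}$; it describes strongly convex problems. A shape is *log-log concave* if $u\mapsto\log G(e^u)$ is concave, with the value $-\infty$ allowed. Examples include gaps, power laws, the functions $\exp(1-\lambda^{-b})$ with $b>0$, and their products.

**The benchmark.** The flattened polynomial is $\overline{p^2}(\lambda)=\max_{[\lambda,1]}p^2$. It gives the worst-case loss:
$$\max_{\rho\in\mathrm P(G)}\mathcal L(p,\rho)=\int\overline{p^2}\,dG.\tag{3}$$
The best guarantee for $n$ steps tuned to $G$ is therefore
$$E_n(G)=\min_{\deg q\le n,\ q(0)=1}\int\overline{q^2}\,dG.$$
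This is also the worst-case loss of $n$ steps of CG over $\mathrm P(G)$. Both facts are checked in Section B.1.

### 2.2 Optimization algorithms

A predefined **multi-step method** has the form
$$\mathbf w_{t+1}=\mathbf w_0+\sum_{j=0}^t\alpha_{tj}\nabla L(\mathbf w_j)$$
with problem-independent real coefficients. **Heavy Ball** is the special case
$$\mathbf w_{t+1}=\mathbf w_t-\alpha_t\nabla L(\mathbf w_t)+\beta_t(\mathbf w_t-\mathbf w_{t-1}),\qquad \alpha_t>0,\quad\beta_t\ge0,\quad\beta_0=0.$$
**Gradient Descent** is HB with $\beta_t\equiv0$. Its residual polynomials are $\prod_{j<t}(1-\alpha_j\lambda)$.

Fix $n\ge1$, a tolerance $0\le\varepsilon\le1/e$ and a family of shapes. We say that an iterate $t$ *matches $n$ tuned steps* if
$$\mathcal L(p_t,\rho)\le E_n(G)+\varepsilon\quad\text{for all }G\text{ in the family and all }\rho\in\mathrm P(G).\tag{4}$$
For a class of algorithms, $N_{\rm last}$ is the least $N$ such that iterate $N$ of some algorithm in the class satisfies (4). We define $N_{\rm best}$ in the same way, with $\min_{t\le N}\mathcal L(p_t,\rho)$ on the left of (4). In this case, loss values select the output but do not affect the trajectory.

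The family consists of all shapes unless stated otherwise. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, except that in Sections 4.4 and C.3 they may depend on the function $r$. We put
$$\Lambda=\min\{n,\log(1/\varepsilon)\},$$
so that $\Lambda=n$ for exact matching.

## 3 Overview of results

**Table 1.** Number of predefined steps needed to match $n$ tuned steps. In the first row, $\varepsilon=0$ and $2\le Z\le n$. Brackets give the sections with the statements.

| Shapes | Last iterate: GD, HB, multi-step | Best iterate: GD, HB | Best iterate: multi-step |
|---|---|---|---|
| $\lambda^\zeta$, $0<\zeta\le Z$ | $\frac1\pi n\log Z+O(n)$ [4.3] | $O(n)$ [4.5] | $O(n)$ |
| Log-log concave | $\frac2\pi n\log\Lambda+O(n)$ [4.2] | $O(n)$ [4.5] | $O(n)$ |
| All | $\frac2\pi n\log\Lambda+O(n)$ [4.2] | $\Theta\big(\frac{n\log\Lambda}{\log\log\Lambda}\big)$ [4.6] | $O(n)$ [4.6] |

**The origin of the logarithm.** Each step adds at most one unit to a certain integral of $-\log|p_t|$, which we call the budget. A tuned method spends its budget on the spectral scales that matter for its shape. About $\log\Lambda$ scales may matter, and the last iterate of an untuned method must pay for all of them. At a fixed tolerance, the overhead is at most $\frac2\pi\log\log\frac1\varepsilon+O(1)$, however ill-conditioned the problem is.

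**Reusing the budget.** GD with increasing Chebyshev learning rates moves its budget from large eigenvalues to small ones. Every scale is served at some moment. A log-log concave shape has only one critical scale, so it suffices to stop at the right time.

**A limit to reuse.** Under GD and HB, budget never moves back toward large eigenvalues. General shapes require several scales to be served simultaneously, and a one-way motion cannot visit all combinations of scales cheaply. This produces the intermediate order in the last row.

## 4 Upper and lower bounds: detailed results

### 4.1 The ideal envelope and the budget

We use two further spectral variables,
$$s=\operatorname{artanh}\sqrt\lambda,\qquad x=\sinh s=\sqrt{\lambda/(1-\lambda)},$$
and regard functions of $\lambda$ as functions of either. Note that $\sqrt\lambda\le s\le x$. Define
$$I_n=1/\cosh(2ns),\qquad\text{so that}\qquad e^{-2ns}\le I_n\le2e^{-2ns}.$$
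By the extremal property of Chebyshev polynomials, every residual polynomial $q$ of degree at most $n$ satisfies $\overline{q^2}\ge I_n^2$. Equality can be attained at any one prescribed point. Hence
$$E_n(G)\ge\int I_n^2\,dG,\tag{5}$$
with equality for gaps. It follows that (4) for all shapes and (4) for all gaps are both equivalent to
$$p_t^2\le I_n^2+\varepsilon\quad\text{on }[0,1].\tag{6}$$

For $y>0$, define the budget spent above the scale $y$ by
$$\omega_y(p)=\frac1\pi\int_0^\infty\frac{-\log|p|}{x^2+y^2}\,dx.$$

**Lemma 4.1** (proof in Section B.2). *Every residual polynomial satisfies $\omega_y(p)\le\deg p$. If all roots of $p$ are positive, put*
$$V_y(p)=\frac1{2y}\log p\Big(-\frac{y^2}{1-y^2}\Big),\qquad0<y<1.$$
*Then $\omega_y(p)+V_y(p)$ is nondecreasing in $y$, and it is at most $1.1\deg p$ for $y\le\frac12$.*

One can think of $V_y$ as the budget spent below the scale $y$.

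### 4.2 Last iterate: general shapes (Section C.1)

**Theorem 4.2.** *For GD, HB and multi-step methods, and for any family of shapes containing all gaps,*
$$N_{\rm last}=\frac2\pi\,n\log\Lambda+O(n).$$
*Moreover, there is one infinite GD schedule such that, for every $n\ge3$, all iterates from time $\frac2\pi n\log n+O(n\log\log n)$ onward match $n$ tuned steps with $\varepsilon=0$.*

The optimal schedule is a concatenation of Chebyshev cycles. The $i$-th cycle is tuned to a gap at $s=i^2/n$ and has length about $4n/(\pi i)$. To reach the constant $2/\pi$, one must count the damping that each cycle provides outside its own interval.

### 4.3 Last iterate: power laws (Section C.2)

The logarithm is already present when only the exponent of a power law is unknown.

**Theorem 4.3.** *Let $\varepsilon=0$, and let $Z$ be an integer with $2\le Z\le n$. For the family $\{\lambda^\zeta:0<\zeta\le Z\}$ and each of the three classes of algorithms,*
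$$N_{\rm last}=\frac1\pi\,n\log Z+O(n).$$

Thus the factor $\sqrt Z$ paid by a cautiously tuned Jacobi schedule can be reduced to a logarithm, and no further.

### 4.4 Last iterate: unknown accuracy (Section C.3)

Now suppose that the schedule knows neither $n$ nor $\varepsilon$, and that its overhead must be bounded in terms of $\varepsilon$ alone.

**Theorem 4.4.** *Let $r:[1,\infty)\to[1,\infty)$ be nondecreasing, and write $u=\log(1/\varepsilon)$ for $0<\varepsilon\le1/e$. The following are equivalent.*

*(a) $\displaystyle\int_1^\infty\frac{du}{u\,r(u)}<\infty$.*

*(b) For some GD schedule and some $C$, and for all $n$ and $\varepsilon$, every iterate $t\ge Cn\,r(u)$ matches $n$ tuned steps with tolerance $\varepsilon$.*

*(c) The same holds for some multi-step method.*

*(d) For some multi-step method and some $C$, the following holds for all $\kappa$, $\varepsilon$ and all $1$-smooth, $\kappa^{-1}$-strongly convex losses, quadratic or not. If $t\ge C\sqrt\kappa\,u\,r(u)$, then $\|\mathbf w_t-\mathbf w_*\|^2\le\varepsilon\|\mathbf w_0-\mathbf w_*\|^2$.*

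For example, the complexity $\sqrt\kappa\,\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^{1+\delta}$ is attainable without knowing $\kappa$ or $\varepsilon$ for every $\delta>0$, but not for $\delta=0$.

### 4.5 Best iterate: log-log concave shapes (Section D.1)

A *sweep of size $M\ge2$* consists of $M$ GD steps with learning rate $1$, followed by $M$ steps with the increasing rates
$$\frac1{\lambda_M},\dots,\frac1{\lambda_1},\qquad\lambda_j=\sin^2\frac{(2j-1)\pi}{4M}.$$

**Theorem 4.5.** *Run GD through the sweeps of sizes $2,4,8,\dots$. Then for every $n$, every log-log concave shape $G$ and every $\rho\in\mathrm P(G)$,*
$$\min_{t\le4000n}\mathcal L(p_t,\rho)\le E_n(G).$$
*If $\rho$ is supported on $[1/\kappa,1]$ and $0<\varepsilon<1$, then $L(\mathbf w_t)\le\varepsilon L(\mathbf w_0)$ for some $t\le17\sqrt\kappa\,(\log\frac1\varepsilon+4)$.*

The good iterates occur inside the sweeps, and the loss may rise again afterwards. By Theorem 4.4, no predefined method can have such a guarantee at all later times as well.

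### 4.6 Best iterate: general shapes (Sections D.2 and E)

**Theorem 4.6.** *Let $\Lambda$ exceed a suitable absolute constant. For GD and for HB,*
$$N_{\rm best}=\Theta\Big(\frac{n\log\Lambda}{\log\log\Lambda}\Big).$$
*For multi-step methods, $N_{\rm best}=O(n)$.*

Let $K\asymp\log\Lambda$ be the number of scales. The upper bound for GD interleaves many sweeps, arranged so that their budgets form a periodic pattern across the scales. With period $m$, one pattern costs $O(nK/m)$ steps. Each further pattern costs only $O(n)$ steps, since all sweeps can advance by one period. It suffices to display $8^m$ patterns, so we can take $m\asymp\log K$.

The lower bound uses the fact that $V_y(p_t)$ is nondecreasing in $t$ under HB. After rounding, the profiles $y\mapsto V_y(p_t)$ of a short run therefore take only polynomially many values in $K$. These are too few to serve all sets of about $3\log_2K$ scales.

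## 5 Conclusion

We have determined how much a predefined schedule loses by not knowing the spectral condition. For the last iterate, the loss is a logarithmic factor with an explicit constant, and memory does not reduce it. For the best iterate, the factor becomes bounded for log-log concave shapes, and also for general multi-step methods. For GD and HB on general shapes, it decreases only by an iterated logarithm.

All results assume exact arithmetic. Sweeps contain large learning rates and amplify rounding errors, and we have not optimized the constants in the $O(n)$ terms. Two questions remain open. The first is whether Theorem 4.5 has a numerically stable version. The second is how many stored vectors a multi-step method needs to attain $N_{\rm best}=O(n)$.

---

## Appendix A. Related work

**Spectral conditions.** We take condition (2), the flattening formula (3) and the boundedness of partial products in Section B.3 from Velikanov and Yarotsky (2024). They use partial products to show that an unfinished cycle does no harm. Here the unfinished cycles supply the acceleration. The limited range of exponents covered by a fixed Jacobi or Nesterov schedule is known as saturation (Hanke, 1991; Kindermann, 2021). Pedregosa and Scieur (2020) and Cunha et al. (2022) design and compare methods for a prescribed spectral density.

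**Unknown strong convexity.** The closest lower bound is due to Arjevani and Shamir (2016). They show that a predefined method which is not given $\kappa$ cannot have a guarantee of the form $\kappa^c\log(1/\varepsilon)$ with $c<1$. Theorem 4.4 identifies the exact extra dependence on $\varepsilon$ that restores $c=\frac12$. Theorem 4.5 shows that the obstruction disappears for the best iterate on quadratics. Liu and Belkin (2018) study momentum methods on quadratics without knowledge of the condition number.

Parameter-free restart schemes, such as those of Roulet and d'Aspremont (2020) and Wu and Grimmer (2026), compare loss values across runs. The idea of dividing effort among all scales of an unknown parameter goes back at least to Luby et al. (1993).

**Fast decreasing polynomials.** The inequality $\omega_y(p)\le\deg p$ is a form of the Poisson–Jensen inequality and is related to the integral of Bode (1945). Ivanov and Totik (1990) determine, up to constant factors, the least degree of a polynomial lying under a given decreasing envelope. The order $n\log\Lambda$ for multi-step methods can be deduced from their theorem. Saff and Totik (1997) give sharp constants for envelopes $e^{-n\varphi}$ with fixed $\varphi$; our envelope is the borderline case where the corresponding integral diverges. The criterion in Theorem 4.4 is analogous to the theorem of Ingham (1934).

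These results concern one polynomial at a time. Theorem 4.6 concerns which polynomials can lie on a common trajectory, and we know of no earlier result of this type.

**Acceleration by learning rates.** Chebyshev learning rates for GD were analyzed by Young (1953), and Agarwal et al. (2021) study their ordering and stability. Tsai et al. (2026) and Vernimmen and Glineur (2026) prove limits on horizon-free acceleration for general smooth convex losses. Our lower bounds use only quadratics, and those in Table 1 hold even when the horizon is known.

## Appendix B. Background on polynomials

### B.1 Worst-case loss

Formula (3) is Theorem 4.1 of Velikanov and Yarotsky (2024) for absolutely continuous $G$. In general, the superlevel sets of $\overline{p^2}$ are intervals starting at $0$, so $\int p^2d\rho\le\int\overline{p^2}d\rho\le\int\overline{p^2}dG$. Equality holds when $\rho$ is the image of $dG$ under the map sending $\lambda$ to the smallest maximizer of $p^2$ on $[\lambda,1]$.

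In the definition of $E_n(G)$ we may assume that $|q|\le1$ on $[0,1]$. Indeed, if $|q|$ is largest at $\lambda_0$, replace $q$ by $q(\lambda_0+(1-\lambda_0)\lambda)/q(\lambda_0)$. This does not increase $\overline{q^2}$ at any point. In particular, the minimum is attained.

The set $\mathrm P(G)$ is convex and weakly compact. The functional $\mathcal L$ is convex in $q$ and linear in $\rho$, and it is continuous in each. The minimax theorem (Sion, 1958) gives $E_n(G)=\max_\rho\min_q\mathcal L(q,\rho)$. The inner minimum is the loss of CG.

### B.2 Proof of Lemma 4.1

Write $p=\prod_j(1-\alpha_j\lambda)$ with complex $\alpha_j$, and let $\gamma_j=\sqrt{1-\alpha_j}$ with $\operatorname{Re}\gamma_j\ge0$. Then
$$1-\alpha_j\lambda=\frac{1+\gamma_j^2x^2}{1+x^2}.$$
If $\operatorname{Re}\gamma\ge0$, the linear function $1-i\gamma z$ has no zeros in the open upper half-plane. Poisson's formula at $z=iy$ gives
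$$\frac1\pi\int_0^\infty\frac{\log|1+\gamma^2x^2|}{x^2+y^2}dx=\frac1\pi\int_{-\infty}^\infty\frac{\log|1-i\gamma x|}{x^2+y^2}dx=\frac{\log|1+\gamma y|}{y}.$$
Since $|1+\gamma_jy|\ge1$,
$$\omega_y(p)=\frac1y\sum_j\log\frac{1+y}{|1+\gamma_jy|}\le\deg p.$$
If all $\alpha_j$ are positive, each $\gamma_j$ is purely imaginary or lies in $[0,1)$. Adding $V_y(p)=\frac1{2y}\sum_j\log\frac{1-\gamma_j^2y^2}{1-y^2}$, we obtain
$$\omega_y(p)+V_y(p)=\sum_j\frac{\operatorname{artanh}y-\operatorname{artanh}(y\operatorname{Re}\gamma_j)}{y}.$$
Each summand is a power series in $y$ with nonnegative coefficients. For $y\le\frac12$, it is at most $2\operatorname{artanh}\frac12<1.1$. ∎

### B.3 Building blocks

Call a finite list of positive learning rates *safe* if the residual polynomial of each initial segment is bounded by $1$ in modulus on $[0,1]$. GD factors commute, so concatenating or interleaving safe lists gives a safe list. At every moment, the resulting polynomial is bounded in modulus by the product of the current polynomials of any chosen constituents.

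If a residual polynomial has positive roots and is bounded by $1$ on $[0,1]$, then its inverse roots in increasing order form a safe list (Velikanov and Yarotsky, 2024, Lemma F.2). To see this, let $z$ be the last root used. For $\lambda\le2z$, all used factors have modulus at most $1$. For $\lambda\ge2z$, all unused factors have modulus at least $1$.

**Chebyshev cycles.** Let $T_M$ be the Chebyshev polynomial of the first kind. For $a>0$, define
$$Q_{M,a}(\lambda)=\frac{T_M\big(2(1-\lambda)\cosh^2a-1\big)}{\cosh(2Ma)},\qquad h(v)=1-\sqrt{(1-v^2)_+}.$$
This residual polynomial has positive roots and is bounded by $1$, and we always run it as a safe list. The function $h$ is nondecreasing and equals $1$ for $v\ge1$. It satisfies $v^2/2\le h(v)\le v^2$ for $v\le1$, and
$$\int_0^\infty h(s/a)\,da=\frac\pi2s.\tag{7}$$

**Lemma B.1.** $-\log|Q_{M,a}|\ge(2Ma-1)\,h(s/a)$.

*Proof.* We have $\log\cosh(2Ma)\ge2Ma-1$. For $s\ge a$, the numerator of $Q_{M,a}$ is at most $1$ in modulus, and the claim follows.

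For $s<a$, the numerator is $\cosh(2Mb)$, where $\cosh b\cosh s=\cosh a$. The function $v\mapsto\log\cosh\sqrt v$ is concave and vanishes at $0$, so it is subadditive. This gives $b^2+s^2\le a^2$, that is, $1-b/a\ge h(s/a)$. Finally, convexity gives $\log\cosh(2Mb)\le\frac ba\log\cosh(2Ma)$. ∎

**Sweeps.** The numbers $\lambda_j$ of Section 4.5 are the roots of $T_M(1-2\lambda)$, so a sweep is safe. For integers $D\ge1$, put
$$R_{M,D}(\lambda)=(1-\lambda)^M\prod_{D<j\le M}(1-\lambda/\lambda_j).$$
A sweep passes through these polynomials in the order of decreasing $D$.

**Lemma B.2.** *For $M\ge2$ and $D\ge1$,*
$$|R_{M,D}|\le\min\Big\{1,\Big(\frac{3D}{Ms}\Big)^{2D}\Big\},\qquad|R_{M,1}|\le\frac1{1+(Ms/3)^2}.$$

*Proof.* Let $D\le M$. We claim that $\prod_{j>D}|1-\lambda/\lambda_j|\le(2\lambda_D/\lambda)^D$. For $\lambda<2\lambda_D$, this follows from safety. For $\lambda\ge2\lambda_D$, divide $T_M(1-2\lambda)$ by the $D$ unused factors, each of modulus at least $\lambda/(2\lambda_D)$. The first bound now follows from $(1-\lambda)/\lambda\le s^{-2}$ and $2\lambda_D\le(3D/M)^2$.

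If $D>M$, then $R_{M,D}=\cosh^{-2M}s$. Put $a=3D/M>3$. For $s\ge a$,
$$2M\log\cosh s\ge2M(s-a)\tanh a\ge2D\log(s/a),$$
which gives the first bound again.

For the second bound, note that $\lambda_2/\lambda_1=(3-4\lambda_1)^2\ge3$. The product $\prod_{j>1}|1-\lambda/\lambda_j|$ is at most $1-\lambda/\lambda_2$ for $\lambda\le\lambda_2$, and at most $(\lambda/\lambda_1-1)^{-1}$ for $\lambda\ge\lambda_2$. In both cases it is at most $(1+\lambda/\lambda_2)^{-1}$. Hence $|R_{M,1}|\le(\cosh^2s+\lambda_2^{-1}\sinh^2s)^{-1}$, and it remains to use $\lambda_2\le(3/M)^2$. ∎

We have $\cosh2v\le1+4v^2$ for $0\le v\le1$, and $\log\cosh s\ge0.4s$ for $s\ge1$. Therefore, for $M\ge6n$,
$$|R_{M,1}|\le\begin{cases}I_n,&s\le1/n,\\ 1/5,&s\ge1/n,\\ e^{-2ns},&s\ge1.\end{cases}\tag{8}$$

## Appendix C. Last iterate

It suffices to prove the lower bounds for multi-step methods and the upper bounds for GD.

### C.1 Proof of Theorem 4.2

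**Lower bound.** Let $p$ satisfy (6) and have degree at most $N$. Then $-\log|p|\ge-1$ everywhere. For $x\le\Lambda/(4n)$, we have $\varepsilon\le e^{-4ns}$, so $p^2\le5e^{-4ns}$ and $-\log|p|\ge2ns-1$. Since $s\ge x-x^3/6$, Lemma 4.1 gives
$$N\ge\omega_{1/n}(p)\ge\frac{2n}\pi\int_0^{\Lambda/(4n)}\frac{x-x^3/6}{x^2+n^{-2}}dx-\frac n2\ge\frac2\pi n\log\Lambda-O(n).$$

**Upper bound.** Put
$$m=\lceil\sqrt\Lambda\rceil,\qquad a_i=\frac{i^2}n,\qquad A=a_{m+1},\qquad M_i=\Big\lceil\frac{4n}{\pi i}+\frac{2n}{i^2}\Big\rceil,$$
and define the safe block
$$U_{n,\Lambda}=R_{6n,1}\;Q_{2n,A}\prod_{i=1}^mQ_{M_i,a_i}.$$
Its degree is $\frac4\pi n\log m+O(n)=\frac2\pi n\log\Lambda+O(n)$. We check (6) in three ranges.

For $s\le1/n$, use (8).

For $1/n\le s\le A$, note that $2M_ia_i-1\ge\frac{4n}\pi(a_{i+1}-a_i)$. By Lemma B.1, the monotonicity of $h$, and (7),
$$-\sum_{i=1}^m\log|Q_{M_i,a_i}|\ge\frac{4n}\pi\int_{1/n}^Ah(s/a)\,da\ge2ns-\frac4\pi-\frac{4ns^2}{\pi A}.$$
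The factor $R_{6n,1}$ contributes at least $\log5>4/\pi$. The factor $Q_{2n,A}$ contributes at least $3ns^2/(2A)$, and $3/2>4/\pi$. Thus $|U_{n,\Lambda}|\le e^{-2ns}\le I_n$.

For $s\ge A$, note that $A>\Lambda/n$. If $\Lambda=n$, then $s\ge1$, and (8) gives $|U_{n,\Lambda}|\le e^{-2ns}$. Otherwise $|Q_{2n,A}|\le e^{-3\Lambda}\le\varepsilon$.

**One infinite schedule.** We have shown that $|U_{n,\Lambda}|\le I_n$ for $s\le\Lambda/n$, and that $|U_{n,n}|\le e^{-2ns}$ for all $s\ge1/n$. For $j=9,10,\dots$, let epoch $j$ consist of an opening block $U_{2^{j+1},j^3}$, followed by $j$ copies of $U_{n_j,n_j}$ with $n_j=\lceil2^j/j\rceil$.

Let $n$ be large, with $2^j\le n<2^{j+1}$. Call a copy *recent* if its epoch $i$ satisfies $i\ge j-\log_2j$. Consider the first moment when the opening block of epoch $j$ is complete and the parameters $n_i$ of the completed recent copies sum to at least $n$. This happens by the end of epoch $j+1$.

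For $s\le j^3/2^{j+1}$, that opening block is bounded by $I_n$. For larger $s$, every completed recent copy has $s\ge1/n_i$, so their product is bounded by $e^{-2ns}$. By safety, (6) holds with $\varepsilon=0$ from this moment on.

The parameters of all completed copies sum to $n+O(n/j)$. These copies therefore cost at most $\frac2\pi n\log n+O(n)$ steps. The opening blocks cost $O(n\log j)$ steps. ∎

### C.2 Proof of Theorem 4.3

Let $b_\zeta=\Gamma(\zeta+1)\,n!/\Gamma(n+\zeta+1)$. For the exact power-law measure, $\min_q\int q^2d\lambda^\zeta=b_\zeta^2$ (Velikanov and Yarotsky, 2024, Theorem 4.4). Hence $E_n(\lambda^\zeta)\ge b_\zeta^2$.

**Lower bound.** Let $\zeta\ge1$ be an integer, and put $a=\zeta+1$. The Jacobi residual polynomial $q=b_aP_n^{(a,0)}(1-2\lambda)$ satisfies $|q|\le1$ on $[0,1]$ (Szegő, 1975, Theorem 7.32.1). It is orthogonal for the nondecreasing weight $\lambda^a$. Hence $\lambda^{a/2}|q|$ is largest at $\lambda=1$ (ibid., Theorem 7.2), where it equals $b_a$. Since $b_a\le a!/n^a$,
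$$E_n(\lambda^\zeta)\le\int_0^1\min\{1,b_a^2\lambda^{-a}\}\,d\lambda^\zeta\le a\,b_a^{2\zeta/a}\le(\zeta+1)^3(\zeta!)^2n^{-2\zeta}.$$
Suppose that $p$ matches for the whole family, and put $v=n\sqrt\lambda$. By (3), $p^2(\lambda)\lambda^\zeta\le E_n(\lambda^\zeta)$. Therefore
$$p^2\le(\zeta+1)^3(\zeta!)^2v^{-2\zeta},\qquad\zeta=1,\dots,Z.$$
Take $\zeta=\lfloor v\rfloor$ for $1\le v\le Z$, and $\zeta=1$ otherwise. Stirling's formula gives
$$-\log|p|\ge v\,\mathbf 1_{v\le Z}-C(1+|\log v|)$$
with an absolute constant $C$. We have $|\log v|\le1+|\log nx|$ and $n(x-x^3/2)\le v\le nx$. Thus
$$\deg p\ge\omega_{1/n}(p)\ge\frac n\pi\int_0^{Z/n}\frac{x-x^3/2}{x^2+n^{-2}}dx-O(n)\ge\frac n\pi\log Z-O(n).$$

**Upper bound.** Let $U$ be the block of Section C.1 for $\lceil n/2\rceil$ tuned steps and tolerance $\varepsilon_0=e^{-2Z}/4$. Then $U^2\le4e^{-2ns}+\varepsilon_0$. Put
$$p=(1-\lambda)^n\,U\,R_{500n,1}\,R_{500n,2}\,R_{6n,Z}.$$
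Its degree is at most $\frac1\pi n\log Z+O(n)$. For $\zeta\le1$, one of the factors $R_{500n,1}$ and $R_{500n,2}$ already matches, by Lemma D.1 below.

Let $1\le\zeta\le Z$. The identity $(1-\lambda)e^{-2s}=(1-\sqrt\lambda)^2$ and Lemma B.2 give
$$p^2\le\mathbf 1_{\sqrt\lambda\le1/(4n)}+\tfrac14(1-\sqrt\lambda)^{2n}+\varepsilon_0\min\Big\{1,\Big(\frac Z{2n\sqrt\lambda}\Big)^{4Z}\Big\}.\tag{9}$$
The right side is nonincreasing, so it also bounds $\overline{p^2}$.

Let $\xi,\xi'$ be independent random variables on $[0,1]$ with $\Pr(\xi>z)=\Pr(\xi'>z)=(1-z)^n$. Then $b_\zeta=\mathbb E\xi^\zeta$. Jensen's inequality gives $b_\zeta\ge(2n)^{-\zeta}$. Markov's inequality at $z=\zeta/(n+\zeta)$ gives $b_\zeta\ge(\zeta/(2en))^\zeta$. The three terms of (9), integrated against $d\lambda^\zeta$, are therefore at most
$$(4n)^{-2\zeta}\le\tfrac14b_\zeta^2,\qquad\tfrac14\mathbb E\min(\xi,\xi')^{2\zeta}\le\tfrac14b_\zeta^2,\qquad2\varepsilon_0\Big(\frac Z{2n}\Big)^{2\zeta}\le2\varepsilon_0\Big(\frac{eZ}\zeta\Big)^{2\zeta}b_\zeta^2\le\tfrac12b_\zeta^2.$$
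Their sum is at most $b_\zeta^2\le E_n(\lambda^\zeta)$. ∎

### C.3 Proof of Theorem 4.4

Put $r_k=r(2^k)$. Condition (a) is equivalent to $\sum_k1/r_k<\infty$. Clearly (b) implies (c).

**(a) implies (b).** For $T=1,2,4,\dots$, run the safe block
$$R_{6T,1}\prod_{k\ge0:\ r_k\le T}Q_{M_k,a_k},\qquad M_k=\lceil3T/r_k\rceil,\quad a_k=2^kr_k/T.$$
Its length is $O(T)$. Consider the first block with $T\ge n\,r(u)$. For $s\le1/n$, it is bounded by $I_n$, by (8).

For $s\ge1/n$, let $k$ be the largest integer with $2^k\le\min\{ns,u\}$. Then $r_k\le T/n$, so $a_k\le s$. Lemma B.1 gives
$$-\log|Q_{M_k,a_k}|\ge5\cdot2^k\ge2\min\{ns,u\}.$$
Hence (6) holds at the end of this block and at all later times.

**(a) implies (d).** We use the standard analysis of Nesterov's method for $1$-smooth convex losses (d'Aspremont et al., 2021, Chapter 4). The quantity
$$A_i\big(L(\mathbf w_i)-L(\mathbf w_*)\big)+\tfrac12\|\mathbf z_i-\mathbf w_*\|^2$$
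is nonincreasing. Here $A_0=0$, $A_i\ge i^2/4$, $\mathbf z_0=\mathbf w_0$, and $\mathbf w_i$ is a convex combination of $\mathbf z_0,\dots,\mathbf z_i$. So a run of any length does not increase the distance to $\mathbf w_*$. By strong convexity, a run of length at least $4\sqrt\kappa$ halves that distance.

For $T=1,2,4,\dots$ and each $k\ge0$ with $2^kr_k\le T$, perform $2^{k+1}$ consecutive runs of length $\lceil4T/(2^kr_k)\rceil$. This takes $O(T)$ steps for each $T$. Once $T\ge\sqrt\kappa\,u\,r(u)$, the index $k=\lfloor\log_2u\rfloor$ supplies at least $u$ halvings.

**Each of (c) and (d) implies (a).** Take $u=2^k$. Under (c), apply (6) with $n=\lfloor t/(Cr_k)\rfloor$. Under (d), apply the guarantee to one-dimensional quadratics with $\sqrt\kappa=t/(C2^kr_k)$. In either case, there is a constant $c>0$ such that, for each fixed $k\ge1$ and all large $t$,
$$p_t^2\le5e^{-2^k}\quad\text{for }s\ge s_k(t),\qquad\text{where }t\,s_k(t)\to c\,2^kr_k.$$
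The extremal property of Chebyshev polynomials gives $|p_t|\le\cosh(2ts_1(t))$ on all of $[0,1]$. This bound stays finite as $t\to\infty$. So there is a constant $B$ such that, for each $K$ and all large $t$,
$$B-\log|p_t|\ge\sum_{k=1}^K2^{k-2}\,\mathbf 1_{s\ge s_k(t)}.$$
Apply $\omega_{1/t}(p_t)\le t$, divide by $t$, and let $t\to\infty$:
$$\frac1\pi\sum_{k=1}^K2^{k-2}\arctan\frac1{c\,2^kr_k}\le1+\frac B2.$$
Since $K$ is arbitrary, $\sum_k1/r_k$ converges. ∎

## Appendix D. Best iterate: upper bounds

### D.1 Proof of Theorem 4.5

**Lemma D.1.** *Let $G$ be log-log concave and $M\ge500n$. Then $\int\overline{R_{M,D}^2}\,dG\le E_n(G)$ for some $D\ge1$. If $G=\lambda^\zeta$ with $\zeta\le1$, one can take $D\le2$.*

*Proof.* Put $g(s)=G(\tanh^2s)$. If $g\equiv0$, then $dG$ is concentrated at $\lambda=1$, where $R_{M,D}$ vanishes. Otherwise, $g(s)e^{-ns}$ attains its maximum at some $s_*>0$, because $g$ is bounded and upper semicontinuous and $g(0)=0$.

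The function $\log\tanh s$ is concave in $\log s$, and hence so is $\log g(s)$. The latter is touched from above at $s_*$ by $\log g(s_*)+n(s-s_*)$. It therefore lies below the corresponding tangent line in the variable $\log s$:
$$g(s)\le g(s_*)(s/s_*)^\eta,\qquad\eta=ns_*.$$
We take $D=\lceil\eta\rceil$. For $G=\lambda^\zeta$, the logarithmic slope of $g$ is at most $2\zeta$, so $\eta\le2\zeta$. This gives the last claim.

*Case $\eta\ge1$.* Put $a=3D/M$, so that $a/s_*\le6n/M\le0.012$. By Lemma B.2, $\overline{R_{M,D}^2}\le F:=\min\{1,(a/s)^{4D}\}$. Integrating by parts,
$$\int F\,dg=\int g\,(-dF)\le g(s_*)\Big(\frac a{s_*}\Big)^\eta\frac{4D}{4D-\eta}\le g(s_*)\,0.016^\eta\le g(s_*)e^{-4\eta}.$$
By (5), $E_n(G)\ge g(s_*)I_n^2(s_*)\ge g(s_*)e^{-4\eta}$.

*Case $\eta<1$.* Now $D=1$ and $s_*<1/n$. Put $v=ns$ and $g_1=g(1/n)>0$. By concavity, $g\le g_1v^\tau$ for some $\tau\in[0,1]$. By Lemma B.2, $\overline{R_{M,1}^2}\le F:=(1+(166v)^2)^{-2}$.

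We have $F\le I_n^2$ for $v\le1$, and $I_n^2-F\ge0.07$ for $\frac12\le v\le1$. The $dg$-mass of the latter interval is at least $g_1(1-2^{-\tau})\ge g_1\tau/2$. On the other hand,
$$\int_{v>1}F\,dg=\int_1^\infty(g-g_1)(-dF)\le g_1\tau\int_1^\infty Fv^{\tau-1}dv\le0.01\,g_1\tau.$$
Thus $\int F\,dg\le\int I_n^2\,dg\le E_n(G)$. ∎

For $M_0\ge2$, the schedule of Theorem 4.5 completes a sweep of size at least $M_0$ within $8M_0$ steps. The earlier sweeps contribute factors bounded by $1$. Taking $M_0=500n$ proves the first claim of the theorem.

For the second claim, take $D=\lceil\frac14\log\frac1\varepsilon\rceil$ and $M_0=3eD\sqrt\kappa$. On the spectrum, $s\ge\kappa^{-1/2}$. Hence $R_{M,D}^2\le e^{-4D}\le\varepsilon$ for $M\ge M_0$. Finally, $8M_0\le6e\sqrt\kappa\,(\log\frac1\varepsilon+4)$, and $6e<17$. ∎

### D.2 Proof of Theorem 4.6: upper bounds

**Reduction to budget allocations.** Put $K=\lceil\log_8\Lambda\rceil$ and $s_k=8^k/n$, so that $\Lambda/n\le s_K<8$. The safe block $W=R_{6n,1}Q_{n,s_K}$ has length $O(n)$. By (8) and Lemma B.1, it satisfies $W^2\le I_n^2+\varepsilon$ outside $[s_0,s_K]$.

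Given a shape $G$, let $q$ attain $E_n(G)$, with $|q|\le1$. The function $\varphi=-\frac12\log\overline{q^2}$ is nonnegative and nondecreasing, and $\varphi\le-\log|q|$. Letting $y\to0$ in Lemma 4.1 gives $\int_0^\infty\varphi\,x^{-2}dx\le\pi n$. Consequently,
$$\sum_{k=1}^K\varphi(s_k)\Big(\frac1{\sinh s_k}-\frac1{\sinh s_{k+1}}\Big)\le\pi n.$$
Each bracket is at least $7/(8\sinh s_k)$. Since $s_k<8$, this is at least an absolute constant times $1/s_k$. So there are an absolute integer $C_0\ge1$ and numbers $\theta_k\ge0$ with
$$\varphi(s_{k+1})=C_0\theta_k8^k\quad(0\le k<K),\qquad\sum_{k<K}\theta_k\le1.$$
Suppose that a residual polynomial $\tilde p$ is bounded by $1$ and satisfies
$$|\tilde p|\le\exp(-C_0\theta_k8^k)\quad\text{for }s\ge s_k,\qquad0\le k<K.\tag{10}$$
Then $\tilde p^2\le\overline{q^2}$ on each $[s_k,s_{k+1}]$. Since $I_n^2\le\overline{q^2}$, we get $(W\tilde p)^2\le\overline{q^2}+\varepsilon$ everywhere. The right side is nonincreasing, so $\mathcal L(W\tilde p,\rho)\le E_n(G)+\varepsilon$ for all $\rho\in\mathrm P(G)$.

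It remains to build a trajectory that contains such a polynomial $W\tilde p$ for every allocation $\theta$.

**Multi-step methods.** The integers $c_k=\lceil K\theta_k\rceil$ sum to at most $2K$. There are at most $\binom{3K}K\le8^K<8n$ such vectors. For each of them, put
$$\tilde p=\prod_{k<K}Q_{M_k,s_k},\qquad M_k=\lceil C_0nc_k/K+n8^{-k}\rceil.$$
Lemma B.1 gives (10). All the polynomials $W\tilde p$ have degree at most some $d=O(n)$.

First make $d$ GD steps with learning rate $1$. Their gradients correspond to the polynomials $\lambda(1-\lambda)^j$, $j<d$, which span all polynomials of degree at most $d$ vanishing at $0$. Any residual polynomial of degree at most $d$ can then be realized in one further step. Listing all the candidates takes $O(n)$ steps in total.

**Gradient Descent.** Put $m=\lfloor\frac12\log_8K\rfloor\ge1$ and $M=\lceil9C_0n/m\rceil$. First run $W$ and the cycles $Q_{C_0n,s_k}$ for $k<m$. This costs $O(nm)$ steps and ensures (10) for $k<m$.

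For $k\ge m$, we have $Ms_k\ge9$. Say that a sweep of size $M$ is *at position $k$* when its polynomial is $R_{M,D_k}$ with $D_k=\lfloor Ms_k/9\rfloor$. By Lemma B.2, it then satisfies
$$|R_{M,D_k}|\le3^{-2D_k}\le\exp(-C_08^k/m)\quad\text{for }s\ge s_k.\tag{11}$$
A sweep moves from a higher position to a lower one by executing further steps.

A *pattern* is a vector $(c_0,\dots,c_{m-1})$ of nonnegative integers with sum $2m$. The number $\Pi$ of patterns is at most $8^m\le\sqrt K$. For $l=1,\dots,\lceil K/m\rceil$, *window $l$* is the set of positions $\{lm,\dots,lm+m-1\}$. A *team* consists of $2m$ sweeps. It *displays* a pattern in window $l$ if $c_j$ of its sweeps are at position $lm+j$ for each $j$.

The schedule has phases $i=1,\dots,\Pi$. In phase $i$, for every $l$, we advance team $l+i-1$ until it displays the $i$-th pattern in window $l$. All other teams stay idle. This is feasible, because each team involved is either fresh or comes from window $l+1$. At most $\lceil K/m\rceil+\Pi$ teams are used, and each makes at most $4mM=O(n)$ steps in all. The total length is
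$$O\big(n(m+K/m+\sqrt K)\big)=O(nK/\log K).$$

Given $\theta$, round the numbers $m\sum_{k\equiv j\ (\mathrm{mod}\ m)}\theta_k$ up to integers, and increase them if necessary to obtain a pattern. At the end of that pattern's phase, at least $m\theta_k$ sweeps are at position $k$, for each $m\le k<K$. All other factors are bounded by $1$. Thus (11) implies (10). ∎

## Appendix E. Best iterate: lower bound

We prove the lower bound of Theorem 4.6 for HB, which includes GD. Suppose that a schedule matches $n$ tuned steps within $N$ iterates.

**Step 1: monotonicity in time.** The residual polynomials of HB obey
$$p_{t+1}-p_t=-\alpha_t\lambda p_t+\beta_t(p_t-p_{t-1}).$$
By induction, $p_{t+1}(\lambda)\ge p_t(\lambda)\ge1$ for all $\lambda\le0$. Up to a constant factor, $p_t$ is the characteristic polynomial of the symmetric tridiagonal matrix with diagonal entries $(1+\beta_j)/\alpha_j$ and off-diagonal entries $\sqrt{\beta_j/(\alpha_j\alpha_{j-1})}$. Its roots are therefore real, and hence positive. So the second part of Lemma 4.1 applies, and
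$$0\le V_y(p_t)\le V_y(p_{t+1}).\tag{12}$$

**Step 2: hard problems.** Put
$$K=\lfloor\tfrac12\log_2\Lambda\rfloor-1,\qquad m=\lceil3\log_2K\rceil,\qquad y_k=2^k\sqrt\Lambda/n\quad(0\le k\le K).$$
Then $y_K\le\Lambda/(2n)\le\frac12$. Define probability measures on $x\in(0,\infty)$ by
$$d\sigma_k=\frac{4y_k}\pi\Big(\frac1{x^2+y_k^2}-\frac1{x^2+y_{k+1}^2}\Big)dx\quad(k<K),\qquad d\sigma_K=\frac{2y_K\,dx}{\pi(x^2+y_K^2)},$$
and let $\sigma$ be the average of these $K+1$ measures. For $k<K$, we have $\sigma_k([y_k,\infty))=\frac2\pi\arctan\frac12>\frac14$.

For each $m$-element set $S\subset\{0,\dots,K-1\}$, put
$$\varphi_S(x)=\max_{k\in S}\frac{ny_k}m\mathbf 1_{x\ge y_k},\qquad A_S=\int e^{2\varphi_S}d\sigma,\qquad d\rho_S=A_S^{-1}e^{2\varphi_S}d\sigma.$$
Let $G_S$ be the distribution function of $\rho_S$ in the variable $\lambda$. Since $\varphi_S\le\Lambda/2$, we have $\varepsilon\le1/A_S$.

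The polynomial $q=\prod_{k\in S}Q_{\lfloor n/m\rfloor,\operatorname{arsinh}y_k}$ has degree at most $n$. For large $\Lambda$,
$$2\lfloor n/m\rfloor\operatorname{arsinh}y_k-1\ge ny_k/m,$$
because $\operatorname{arsinh}y_k\ge0.9y_k$ and both $n/m$ and $ny_k/m$ are large. Lemma B.1 gives $\overline{q^2}\le e^{-2\varphi_S}$, and so $E_n(G_S)\le1/A_S$.

By assumption, there is a time $t=t(S)\le N$ with $\mathcal L(p_t,\rho_S)\le2/A_S$. Define $B$ by $e^{2B}=2(K+1)$. Then $\int p_t^2e^{2\varphi_S}d\sigma_k\le e^{2B}$ for every $k$, and Jensen's inequality yields
$$\int(B-\log|p_t|)\,d\sigma_k\ge\int\varphi_S\,d\sigma_k\ge0,\qquad0\le k\le K.\tag{13}$$

**Step 3: monotonicity in scale.** Put $\Phi_t(k)=V_{y_k}(p_t)-B/(2y_k)$, and let $t=t(S)$. By Lemma 4.1 and (13), for $k<K$,
$$\begin{aligned}\Phi_t(k+1)-\Phi_t(k)&\ge\omega_{y_k}(p_t)-\omega_{y_{k+1}}(p_t)+\frac B{4y_k}\\&=\frac1{4y_k}\int(B-\log|p_t|)\,d\sigma_k\ \ge\ \frac1{4y_k}\int\varphi_S\,d\sigma_k.\end{aligned}$$
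This increment is always nonnegative. For $k\in S$, it is at least $\delta:=n/(16m)$.

We also bound the two end values. By (12), $\Phi_t(0)\ge-Bn/(2\sqrt\Lambda)\ge-n$. By Lemma 4.1 and (13),
$$\Phi_t(K)\le1.1N-\frac1{2y_K}\int(B-\log|p_t|)\,d\sigma_K\le1.1N.$$

**Step 4: counting.** To each set $S$, assign the integer vector
$$d_S=\big(\lfloor\Phi_{t(S)}(k)/\delta\rfloor\big)_{k=0}^K.$$
The entries of all these vectors lie in one interval with integer endpoints and length $H\le(1.1N+n)/\delta+1$.

By (12), any two of the vectors are comparable coordinatewise. Distinct vectors therefore have distinct coordinate sums, so there are at most $(K+1)H+1$ of them.

By Step 3, each $d_S$ is nondecreasing in $k$ and increases strictly at every $k\in S$. It has at most $H$ strict increases. One vector can therefore be assigned to at most $\binom Hm$ sets, and
$$\binom Km\le\big((K+1)H+1\big)\binom Hm.$$
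If $H\le K/2$, the right side is at most $K^22^{-m}\binom Km<\binom Km$, a contradiction. Hence $H>K/2$, which gives
$$1.1N+n\ge\frac n{16m}\Big(\frac K2-1\Big).$$
Since $K\asymp\log\Lambda$ and $m\asymp\log\log\Lambda$, we conclude that $N=\Omega(n\log\Lambda/\log\log\Lambda)$. ∎

## References

N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021.

Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.

H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

H. Brakhage. On ill-posed problems and the method of conjugate gradients. In *Inverse and Ill-Posed Problems*, 165–175, 1987.

L. Cunha, G. Gidel, F. Pedregosa, D. Scieur, and C. Paquette. Only tails matter: average-case universality and robustness in the convex regime. *ICML*, 2022.

A. d'Aspremont, D. Scieur, and A. Taylor. Acceleration methods. *Foundations and Trends in Optimization*, 5, 2021.

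M. Hanke. Accelerated Landweber iterations for the solution of ill-posed equations. *Numerische Mathematik*, 60:341–373, 1991.

A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 9:29–32, 1934.

K. G. Ivanov and V. Totik. Fast decreasing polynomials. *Constructive Approximation*, 6:1–20, 1990.

S. Kindermann. Optimal-order convergence of Nesterov acceleration for linear ill-posed problems. *Inverse Problems*, 37, 2021.

C. Liu and M. Belkin. Parametrized accelerated methods free of condition number. arXiv:1802.10235, 2018.

M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47:173–180, 1993.

A. S. Nemirovskiy and B. T. Polyak. Iterative methods for solving linear ill-posed problems under precise information, I and II. *Izv. Akad. Nauk SSSR, Tekhn. Kibernet.*, nos. 2 and 3, 1984.

F. Pedregosa and D. Scieur. Acceleration through spectral density estimation. *ICML*, 2020.

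V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM Journal on Optimization*, 30:262–289, 2020.

E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.

M. Velikanov and D. Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. *Journal of Machine Learning Research*, 25, 2024. arXiv:2202.00992.

P. Vernimmen and F. Glineur. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710, 2026.

Y. Wu and B. Grimmer. A parameter-free restart scheme without logarithmic overheads in sublinear regimes. arXiv:2605.30502, 2026.

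D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32:243–255, 1953.
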